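# The Exact Communication Cost of Agreement Distillation with Channel-Robust Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties hold $n\le tk$ samples of a finite source and want to agree on a $k$-bit key with probability $2^{-\gamma k}$. We determine the communication they need, to first order in $k$, for every $\gamma>0$, every sample ratio $t\in(0,\infty]$ and every number of rounds. The parties may use private coins, and the key may depend on their conversation. We require the key to have min-entropy $k$ whichever memoryless channel produces the second party's samples. This holds automatically in the one-way model of Hommura Moore and Esposito. In that model, our finite-length converse is never weaker than their binary-inversion bound. For binary symmetric sources with $t$ finite and $\gamma$ below the zero-communication threshold, it is larger by a number of bits linear in $k$. For the same sources with unlimited samples, we show that interaction does not reduce the cost of such keys.

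## I. Introduction

Noise limits how strongly events on the two sides of a channel can be correlated. Hypercontractivity expresses this limit in a form that is independent of the number of channel uses [2]. One of its applications is agreement distillation. Alice and Bob observe $n$ correlated samples, communicate $ck$ bits, and must output the same $k$-bit key with probability at least $2^{-\gamma k}$.

Bogdanov and Mossel [3] studied the binary symmetric source without communication. Guruswami and Radhakrishnan [4] found the optimal trade-off between $c$ and $\gamma$ for this source, assuming that samples are unlimited and that Alice's observation alone determines the key. Zhao [5] extended their work to general sources, and Ghazi and Jayram [6] gave protocols with polynomially many samples. Recently, Hommura Moore and Esposito [1, Theorem V.2] sharpened the one-way converse to a bound $c\ge C_{\rm BI}(\gamma)$ by inverting the binary Rényi divergence. This bound does not depend on $n$, and it does not cover keys that depend on messages from Bob.

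We address both points by replacing the hypercontractivity coefficient $h_\alpha$ of [1] with a coefficient $\eta_{\alpha,r}(t)$. It is defined on one copy of the source, and it accounts for the number of rounds $r$ and the sample ratio $t=n/k$. Call a key *channel-robust* if it has min-entropy at least $k$ whichever memoryless channel produces Bob's observation. Every key allowed in [1] has this property. For finite sources, private coins and channel-robust keys, we prove that the optimal communication fraction is
$$
C_r(\gamma,t):=\sup_{\alpha>1}\Big[1-\eta_{\alpha,r}(t)-\frac{\alpha}{\alpha-1}\gamma\Big]_+ .\tag{1}
$$
The converse holds for all $n$ and $k$ with no error term (Theorem V.2), and it is attained as $k\to\infty$ (Theorem V.5). In the model of [1], the converse has a binary-inversion form that implies [1, Theorem V.2].

For the binary symmetric source, we obtain two consequences (Corollary V.7). If $t$ is finite and $\gamma$ is below the zero-communication threshold, the gain over [1] is linear in $k$. If samples are unlimited, the trade-off of [4] remains optimal among all interactive protocols with channel-robust keys. For interactive keys whose min-entropy is guaranteed only under the true channel, we prove a weaker converse and do not determine the optimum (Remark V.3).

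For vanishing error, the rate regions are due to Ahlswede and Csiszár [7] and to Liu, Cuff and Verdú [8]. Tyagi and Watanabe [9] proved strong converses for interactive problems by changing the measure and penalizing violations of Markov conditions. We use their method, with Kaspi's auxiliary variable [10], and identify the penalty that gives the exact exponent. Takeuchi and Watanabe [11] obtained an exact exponent in this spirit for source coding with a helper. Our one-round converse is closely related to Yu's dimension-dependent small-set expansion theorems [12]. We claim no novelty for the asymptotic trade-off when $r=1$ and $t=\infty$.

## II. Preliminaries

All alphabets are finite and logarithms have base 2. For $\alpha>1$ we write $\alpha'=\alpha/(\alpha-1)$. The Kullback–Leibler divergence is denoted by $D$, and its binary version by $d$. We repeatedly use the following consequence of Jensen's inequality, valid for $f\ge0$:
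$$
\log \mathbb E_P f\ \ge\ \mathbb E_Q\log f-D(Q\|P).\tag{2}
$$

### A. Markov kernels and hypercontractivity

Let $K$ be a channel from $\mathsf X$ to $\mathsf Y$ with input law $\mu$. Put $P=\mu\otimes K$ and $\nu=\mu K$, and assume that $\mu$ and $\nu$ have full support. Let $\beta=\beta_K(\alpha)$ be the least number in $[1,\alpha]$ such that
$$
\mathbb E_P[f(X)g(Y)]\le\|f\|_{L^\beta(\mu)}\|g\|_{L^{\alpha'}(\nu)}\quad\text{for all }f,g.
$$
As in [1], set $h_\alpha=\alpha'(1-1/\beta)\in[0,1]$. Taking $f=(Q_X/\mu)^{1/\beta}$ and $g=(Q_Y/\nu)^{1/\alpha'}$ and applying (2) gives the known entropic form [13]:
$$
D(Q_{XY}\|P)\ \ge\ \Big(1-\frac{h_\alpha}{\alpha'}\Big)D(Q_X\|\mu)+\frac1{\alpha'}D(Q_Y\|\nu).\tag{3}
$$

The doubly symmetric binary source (DSBS) with flip rate $\lambda\in(0,1/2)$ has correlation $\rho=1-2\lambda$. By the Bonami–Beckner theorem, it has $\beta_K(\alpha)=1+\rho^2(\alpha-1)$ (see [1, §IV]).

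### B. Rényi divergence and binary inversion

For $q\in(0,1)$, the binary Rényi divergence satisfies
$$
\begin{aligned}
d_\alpha(p\|q)&:=\frac1{\alpha-1}\log\big[p^\alpha q^{1-\alpha}+(1-p)^\alpha(1-q)^{1-\alpha}\big]\\
&=\max_{0\le\tau\le1}\big[d(\tau\|q)-\alpha' d(\tau\|p)\big].
\end{aligned}\tag{4}
$$
Indeed, the last bracket equals $d_\alpha(p\|q)-d(\tau\|\tau^*)/(\alpha-1)$, where $(\tau^*,1-\tau^*)$ is proportional to the two terms inside the logarithm.

In the range $q\le p$, the function $d_\alpha(p\|q)$ increases in $p$ and decreases in $q$. Fix $k$ and $\gamma>0$, and let $p_\gamma=2^{-\gamma k}$. For $h\ge0$, let $q_\alpha(h)$ be the unique $q\in(0,p_\gamma]$ with $d_\alpha(p_\gamma\|q)=kh$. The bounds of [5] and [1, Theorem V.2] are, respectively,
$$
C_{\rm HC}(\gamma)=\sup_{\alpha>1}[1-h_\alpha-\alpha'\gamma]_+,\qquad
C_{\rm BI}(\gamma)=\sup_{\alpha>1}\Big[1+\frac1k\log q_\alpha(h_\alpha)\Big]_+ .
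$$

## III. Multi-round contraction

In an exchange of $r$ rounds, the parties alternate and Alice speaks last. We write $(S_j,L_j)$ for the observations of the speaker and the listener in round $j$. This pair is $(X,Y)$ if $r-j$ is even, and $(Y,X)$ otherwise.

**Definition III.1.** An *$r$-chain* is a law $Q$ of $(U_1,\dots,U_r,X,Y)$ with $Q_{XY}\ll P$. No Markov condition is imposed. Put
$$
\begin{aligned}
s_j&=I(U_j;S_j|U^{j-1}),& \ell_j&=I(U_j;L_j|U^{j-1}),\\
\mathsf B&=D(Q_X\|\mu),& \mathsf D&=D(Q_{XY}\|P)+I(U^r;XY),
\end{aligned}
$$
and
$$
\mathsf R=\mathsf B+\sum_j\max\{s_j,\ell_j\},\quad
\mathsf L=\mathsf B+\sum_j\ell_j,\quad
\mathsf C=\mathsf R-\mathsf L,\quad
\mathsf G=\mathsf D-\sum_js_j .
$$

In §V, the numbers $\mathsf R$, $\mathsf C$ and $\mathsf G$ will be a key rate, a communication rate and a success exponent. By the chain rule,
$$
\mathsf G=D(Q_{XY}\|P)+\sum_jI(U_j;L_j|S_j,U^{j-1})\ge0 .
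$$

**Definition III.2.** For $\alpha>1$, $h\in[0,1]$ and $t\in(0,\infty]$, let
$$
\omega_{\alpha,r}(h)=\sup_{r\text{-chains}}\,[\mathsf L-h\mathsf R-\alpha'\mathsf G],\qquad
\eta_{\alpha,r}(t)=\inf_{0\le h\le1}\,[h+t\,\omega_{\alpha,r}(h)],
$$
with $\infty\cdot0=0$. For $r=\infty$, the supremum is over chains of all finite lengths.

The trivial chain shows that $\omega_{\alpha,r}\ge0$, and $\mathsf L\le\mathsf R$ gives $\omega_{\alpha,r}(1)=0$. Hence $\eta_{\alpha,r}(t)$ lies in $[0,1]$ and is nondecreasing in $t$. The following theorem shows that these quantities control $n$ copies of the source, with no loss that grows with $r$.

**Theorem III.3.** *Let $\bar Q$ be any law of $(X^n,Y^n,W)$, where $W=(W_1,\dots,W_r)$ and $\bar Q_{X^nY^n}\ll P^{\otimes n}$. With all information quantities taken under $\bar Q$, put $\bar\nu=\frac1n\sum_i\bar Q_{Y_i}$ and*
$$
\begin{aligned}
\bar s&=\sum_jI(W_j;S_j^n|W^{j-1}),&\bar\ell&=\sum_jI(W_j;L_j^n|W^{j-1}),\\
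\bar D&=D(\bar Q_{X^nY^n}\|P^{\otimes n})+I(W;X^nY^n),\ &
\xi&=D(\bar Q_{X^n}\|\mu^{\otimes n})+D(\bar Q_{Y^n}\|\bar\nu^{\otimes n}).
\end{aligned}
$$
*Then for all $\alpha>1$ and $h\in[0,1]$,*
$$
\bar\ell+(1-h)\xi\ \le\ hH(W)+\alpha'(\bar D-\bar s)+n\,\omega_{\alpha,r}(h).\tag{5}
$$

*Proof.* Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and let $V_i=(X^{i-1},Y_{i+1}^n)$. Define an $r$-chain by
$$
(X,Y)=(X_J,Y_J),\qquad U_1=(J,V_J,W_1),\qquad U_j=W_j\quad(j\ge2).
$$
For $j\ge1$, we have
$$
H(X_i|V_i,W^j)-H(Y_i|V_i,W^j)=H(X^i,Y_{i+1}^n|W^j)-H(X^{i-1},Y_i^n|W^j).
$$
The sum over $i$ telescopes to $H(X^n|W^j)-H(Y^n|W^j)$. This is the Csiszár–Körner identity [14]. It lets us define one number by two formulas:
$$
\Delta_j:=H(X^n|W^j)-nH(X|U^j)=H(Y^n|W^j)-nH(Y|U^j).
$$
Conditioning reduces entropy, so $\Delta_j\ge0$. Set $\Delta_0=0$.

Let $\xi_X=nH(X)-H(X^n)$ and $\xi_Y=nH(Y)-H(Y^n)$. Both are nonnegative, and $\xi=n\mathsf B+\xi_X+\xi_Y$. For $j\ge1$,
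$$
nI(U^j;X)=\xi_X+I(W^j;X^n)+\Delta_j,
$$
and the same holds with $Y$ in place of $X$. Write $\xi_S$ and $\xi_L$ for the members of $\{\xi_X,\xi_Y\}$ that belong to the first speaker and the first listener. Taking differences in $j$ gives
$$
\begin{aligned}
ns_j&=I(W_j;S_j^n|W^{j-1})+\Delta_j-\Delta_{j-1}+\xi_S\mathbf 1_{j=1},\\
n\ell_j&=I(W_j;L_j^n|W^{j-1})+\Delta_j-\Delta_{j-1}+\xi_L\mathbf 1_{j=1}.
\end{aligned}
$$
Both mutual informations on the right are at most $H(W_j|W^{j-1})$. The term $\Delta_j-\Delta_{j-1}$ is common to the two lines, so it still telescopes after we take their maximum. Therefore
$$
n\mathsf R\le H(W)+\xi+\Delta_r,\qquad n\mathsf L=\bar\ell+\xi-\xi_S+\Delta_r.\tag{6}
$$

Next,
$$
nH(Y|X,U^r)=\sum_iH(Y_i|X^i,Y_{i+1}^n,W)\ge H(Y^n|X^n,W),
$$
so $nH(XY|U^r)\ge H(X^nY^n|W)-\Delta_r$. We also have
$$
\mathsf D=-\mathbb E\log P(X,Y)-H(XY|U^r),\qquad
\bar D=-n\,\mathbb E\log P(X,Y)-H(X^nY^n|W).
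$$
Thus $n\mathsf D\le\bar D+\Delta_r$. Subtracting $n\sum_js_j=\bar s+\Delta_r+\xi_S$ yields
$$
n\mathsf G\le\bar D-\bar s-\xi_S.\tag{7}
$$
By (6) and (7),
$$
n\,\omega_{\alpha,r}(h)\ge\bar\ell+(1-h)(\xi+\Delta_r)+(\alpha'-1)\xi_S-hH(W)-\alpha'(\bar D-\bar s).
$$
The terms in $\Delta_r$ and $\xi_S$ are nonnegative, and dropping them gives (5). ∎

## IV. Multi-round contraction and hypercontractivity

With one round, the new coefficient is at most the one used in [1].

**Proposition IV.1.** *For every $\alpha>1$ and $t\in(0,\infty]$, we have $\eta_{\alpha,1}(t)\le h_\alpha$.*

*Proof.* Given a 1-chain, apply (3) to each $Q_{XY|U_1=u}$ and average. This gives $\mathsf D\ge(1-h_\alpha/\alpha')(\mathsf B+s_1)+\ell_1/\alpha'$. Hence
$$
\alpha'\mathsf G\ge\alpha'\mathsf B+\ell_1-h_\alpha(\mathsf B+s_1)\ge\mathsf L-h_\alpha\mathsf R,
$$
so $\omega_{\alpha,1}(h_\alpha)=0$. ∎

For $r\ge2$ this comparison can fail (Example V.9). We now give an explicit bound that holds for all $r$. Suppose that $P$ is strictly positive and is not a product measure. Its Birkhoff coefficient [15] is
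$$
\rho=\frac{\sqrt\Theta-1}{\sqrt\Theta+1},\qquad
\Theta=\max_{x,x',y,y'}\frac{P(x,y)P(x',y')}{P(x,y')P(x',y)}.
$$
For the DSBS it equals $1-2\lambda$, in agreement with §II. The idea of controlling interaction through the maximal correlation of all rescalings of $P$ comes from [8].

**Theorem IV.2.** *For such $P$, and all $\alpha>1$, $r\le\infty$ and $t\le\infty$,*
$$
\eta_{\alpha,r}(t)\le\bar h_\alpha:=\frac{\rho^2}{1-(1-\rho^2)/\alpha'} .
$$
*For the DSBS, $\bar h_\alpha=h_\alpha$.*

*Proof.* The last claim follows from the value of $\beta_K(\alpha)$ in §II. For the first, put $b=1/\alpha'$ and $a=1-b\bar h_\alpha$. Then $a,b\in(0,1)$ and
$$
(1-a)(1-b)=\rho^2ab.\tag{8}
$$

*Step 1: every law $\Gamma(x,y)=f(x)g(y)P(x,y)$ with $f,g>0$ has maximal correlation at most $\rho$.* The likelihood ratio of $\Gamma(\cdot|x)$ to $\Gamma(\cdot|x')$ lies in some interval $[m,\Theta m]$ containing 1. Bounding $(z-1)_+$ by its chord on this interval shows that the total variation distance of the two laws is at most
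$$
\frac{(1-m)(\Theta m-1)}{(\Theta-1)m}\le\rho .
$$
So $\mathbb E_\Gamma[\,\cdot\,|X]$ contracts the oscillation of functions of $Y$ by the factor $\rho$. The same holds with $X$ and $Y$ exchanged. The squared maximal correlation is an eigenvalue of the composition of these two operators, with a nonconstant eigenfunction. It is therefore at most $\rho^2$.

*Step 2: a convex function.* Let $F(\tilde\mu,\tilde\nu)$ be the minimum of $D(\Gamma\|P)$ over couplings $\Gamma$ of $\tilde\mu$ and $\tilde\nu$. We claim that
$$
\Phi(\tilde\mu,\tilde\nu)=F(\tilde\mu,\tilde\nu)-aD(\tilde\mu\|\mu)-bD(\tilde\nu\|\nu)
$$
is convex. The function $F$ is continuous, because $D(\cdot\|P)$ is uniformly continuous and a small change of marginals requires only a small change of coupling. It thus suffices to consider positive marginals.

For these, the minimizer $\Gamma$ is positive and has the form $fgP$ by Lagrange multipliers. It depends smoothly on the marginals by the implicit function theorem. Move the marginals along a line, and put
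$$
\phi=\dot\Gamma/\Gamma,\qquad u=\mathbb E_\Gamma[\phi|X],\qquad v=\mathbb E_\Gamma[\phi|Y].
$$
These functions have mean zero. Since $\ddot\Gamma$ has zero marginals and $\ln(\Gamma/P)=\ln f+\ln g$, we have $\sum\ddot\Gamma\ln(\Gamma/P)=0$. With norms in $L^2(\Gamma)$, it follows that
$$
(\ln2)\,\ddot\Phi=\|\phi\|^2-A,\qquad A:=a\|u\|^2+b\|v\|^2=\langle\phi,au+bv\rangle .
$$
By Step 1, then (8) and the AM–GM inequality,
$$
\|au+bv\|^2\le a^2\|u\|^2+b^2\|v\|^2+2ab\rho\|u\|\|v\|\le A.\tag{9}
$$
Cauchy–Schwarz now gives $A\le\|\phi\|\sqrt A$, so $\ddot\Phi\ge0$. Since (8) is symmetric, convexity also holds with $a$ and $b$ exchanged.

*Step 3: summing over rounds.* For a chain of any finite length $r$, let $F_j=\mathbb E\,F(Q_{X|U^j},Q_{Y|U^j})$. In round $j$, apply Jensen's inequality to the version of $\Phi$ that gives the speaker the weight $a$. This yields $F_j-F_{j-1}\ge as_j+b\ell_j$. Data processing gives $F_0\ge\mathsf B$, and the definition of $F$ gives $F_r\le\mathsf D$. Hence
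$$
\alpha'\mathsf G\ge\alpha'\mathsf B+\sum_j\ell_j-\bar h_\alpha\sum_js_j\ge\mathsf L-\bar h_\alpha\mathsf R,
$$
so $\omega_{\alpha,r}(\bar h_\alpha)=0$. ∎

For the DSBS, any finite sample ratio makes Proposition IV.1 strict.

**Proposition IV.3.** *For the DSBS, $\eta_{\alpha,1}(t)<h_\alpha$ whenever $\alpha>1$ and $t<\infty$.*

*Proof.* Let $\Gamma=fgP$ be a positive law on $\{0,1\}^2$. Put $x=\sqrt{\Gamma_{00}\Gamma_{11}}$ and $y=\sqrt{\Gamma_{01}\Gamma_{10}}$, so that $x/y=(1-\lambda)/\lambda$. By Cauchy–Schwarz, the product of the row sums and the product of the column sums are each at least $(x+y)^2$. Both are equalities only if $\Gamma=P$. Thus, for $\Gamma\ne P$, the maximal correlation is strictly less than $(x^2-y^2)/(x+y)^2=\rho$.

It follows from (9) that $\ddot\Phi>0$ in every nonzero direction at every interior point other than $(\mu,\nu)$. At $(\mu,\nu)$, both $\Phi$ and its gradient vanish. Integrating along segments from this point shows that $\Phi>0$ everywhere else.

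Let $0<\epsilon<h_\alpha$. Every 1-chain satisfies
$$
\mathsf D\ge\mathbb E\,\Phi(Q_{X|U_1},Q_{Y|U_1})+a(\mathsf B+s_1)+b\ell_1,\qquad
\mathsf R\ge\mathsf B+s_1=\mathbb E\,D(Q_{X|U_1}\|\mu).
$$
The computation in Proposition IV.1 then gives
$$
\omega_{\alpha,1}(h_\alpha-\epsilon)\le\max_{\tilde\mu,\tilde\nu}\big[\epsilon D(\tilde\mu\|\mu)-\alpha'\Phi(\tilde\mu,\tilde\nu)\big].
$$
At a maximizer we have $\alpha'\Phi\le\epsilon$. By compactness, the maximizers tend to $(\mu,\nu)$ as $\epsilon\to0$, so the maximum is $o(\epsilon)$. Hence $\eta_{\alpha,1}(t)\le h_\alpha-\epsilon+t\,o(\epsilon)<h_\alpha$ for small $\epsilon$. ∎

## V. Case study: interactive agreement distillation

### A. Setting

Alice observes $X^n$ and Bob observes $Y^n$, where $(X^n,Y^n)\sim P^{\otimes n}$. In round $j\le r$, the speaker draws a message $M_j$, possibly empty, from a kernel depending on $S_j^n$ and $M^{j-1}$. The transcript is $\Pi=M^r$. Alice then draws her key $Z$ from a kernel depending on $(X^n,\Pi)$, and Bob outputs $\hat Z=g_B(Y^n,\Pi)$. The case $r=\infty$ allows any finite number of rounds.

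This description covers private coins. Given $(Y^n,\Pi)$, Bob's coins are independent of $Z$, so a randomized decoder does not increase the probability of agreement.

The key is *channel-robust of length $k$* if the following holds.

> **(U)** For every channel $K'$ from $\mathsf X$ to $\mathsf Y$, running the protocol on $(\mu\otimes K')^{\otimes n}$ gives $\max_z\Pr[Z=z]\le2^{-k}$.

A *$(k,c,\gamma)$-protocol* satisfies (U), has at most $2^{ck}$ possible transcripts, and has $\Pr[Z=\hat Z]\ge2^{-\gamma k}$ under $P^{\otimes n}$. Agreement is required only for the true channel.

In the model of [1], $r=1$ and $Z=g_A(X^n)$ is uniform on $\{0,1\}^k$. The law of $Z$ then does not involve the channel, so (U) holds.

### B. Communication converses

Let $\mathbb P$ be the law of $(X^n,Y^n,\Pi,Z)$ under the true channel. Both of our converses rest on the following estimate.

**Lemma V.1.** *Suppose that an $r$-round protocol satisfies (U) with $k>0$. For every $\alpha>1$ and every $\bar Q\ll\mathbb P$,*
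$$
\big(1-\eta_{\alpha,r}(n/k)\big)k\ \le\ H_{\bar Q}(\Pi)+H_{\bar Q}(Z|Y^n,\Pi)+\alpha'D(\bar Q\|\mathbb P).
$$

*Proof.* We may assume that $r$ is finite. Take $W_j=M_j$ for $j<r$ and $W_r=(M_r,Z)$, and use the notation of Theorem III.3.

For $w=(\pi,z)$, multiplying the kernels of each party gives $\mathbb P(w|x^n,y^n)=f_w(x^n)g_\pi(y^n)$. Let $A=-\mathbb E_{\bar Q}\log[f_W(X^n)g_\Pi(Y^n)]$. Gibbs' inequality, applied in each round, gives
$$
A\ge\sum_jH(W_j|S_j^n,W^{j-1})=H(W)-\bar s .
$$
Thus $e:=A-H(W)+\bar s$ is nonnegative, and
$$
D(\bar Q\|\mathbb P)=\bar D-H(W)+A=\bar D-\bar s+e.\tag{10}
$$

Apply (U) to the channel whose output has law $\bar\nu$ regardless of its input. For every $w$, this gives
$$
\mathbb E_{\mu^{\otimes n}}[f_w]\cdot\mathbb E_{\bar\nu^{\otimes n}}[g_\pi]\le2^{-k}.
$$
Bound the two factors from below by (2), using $\bar Q_{X^n|W=w}$ and $\bar Q_{Y^n|\Pi=\pi}$ respectively. Averaging the logarithms over $w$ gives
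$$
k\le\xi+I(W;X^n)+I(\Pi;Y^n)+A .
$$
Put $I_0=I(Z;Y^n|\Pi)$. Since $I(W;X^n)+I(W;Y^n)=\bar s+\bar\ell$, the last inequality reads
$$
k\le H(W)+\xi+e+(\bar\ell-I_0).
$$
Bob is the listener in round $r$, so $\bar\ell\ge I(M_r,Z;Y^n|M^{r-1})\ge I_0$. For $h\in[0,1]$, (5) and (10) therefore yield
$$
\begin{aligned}
(1-h)k&\le(1-h)H(W)+(1-h)\xi+e+\bar\ell-I_0\\
&\le H(W)-I_0+\alpha'D(\bar Q\|\mathbb P)+n\,\omega_{\alpha,r}(h).
\end{aligned}
$$
Finally, $H(W)-I_0=H(\Pi)+H(Z|Y^n,\Pi)$. Optimizing over $h$ completes the proof. ∎

**Theorem V.2.** *Let $\gamma>0$ and $1\le r\le\infty$, and consider an $r$-round $(k,c,\gamma)$-protocol on $n$ samples.*

*(a) With $C_r$ as in (1), we have $c\ge C_r(\gamma,n/k)$.*

*(b) If $Z=g_A(X^n)$ is uniform on $\{0,1\}^k$, then, whatever the value of $r$,*
$$
c\ \ge\ \sup_{\alpha>1}\Big[1+\frac1k\log q_\alpha\big(\eta_{\alpha,1}(n/k)\big)\Big]_+\ \ge\ \max\big\{C_{\rm BI}(\gamma),\,C_1(\gamma,n/k)\big\}.
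$$

Part (b) contains [1, Theorem V.2], and the inversion step in its proof is taken from there.

*Proof.* (a) Apply Lemma V.1 to $\bar Q=\mathbb P(\,\cdot\,|Z=\hat Z)$. Under this law, $H(\Pi)\le ck$ and $H(Z|Y^n,\Pi)=0$. Moreover, $D(\bar Q\|\mathbb P)\le\gamma k$.

(b) Write $\eta=\eta_{\alpha,1}(n/k)$. Let $T$ be the number of transcripts and put $q=T2^{-k}$. For the first inequality, it suffices to show that $q\ge q_\alpha(\eta)$. This is clear if $q\ge p_\gamma$, so assume $q<p_\gamma$.

For each $y^n$, choose a list of exactly $T$ keys that contains every value $g_B(y^n,\pi)$. Let $E$ be the event that $Z$ is on the list for $Y^n$. Then $p:=\mathbb P(E)\ge p_\gamma$.

Apply Lemma V.1 to the one-round protocol with an empty message and the same key. Use $\bar Q=\tau\,\mathbb P(\cdot|E)+(1-\tau)\,\mathbb P(\cdot|E^c)$, with $\tau=1$ if $p=1$. Then $D(\bar Q\|\mathbb P)=d(\tau\|p)$, and Fano's inequality for lists gives
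$$
H_{\bar Q}(Z|Y^n)\le\tau\log\frac T\tau+(1-\tau)\log\frac{2^k-T}{1-\tau}=k-d(\tau\|q).
$$
Hence $d(\tau\|q)-\alpha'd(\tau\|p)\le k\eta$. Maximizing over $\tau$ and using (4), we get
$$
d_\alpha(p_\gamma\|q)\le d_\alpha(p\|q)\le k\eta,
$$
so $q\ge q_\alpha(\eta)$.

The function $q_\alpha$ is decreasing, so the comparison with $C_{\rm BI}$ follows from Proposition IV.1. The comparison with $C_1$ follows from $d_\alpha(p_\gamma\|q)\ge-\alpha'\gamma k-\log q$, applied at $q=q_\alpha(\eta)$. ∎

**Remark V.3 (Other requirements on the key).** Part (a) remains true if (U) is replaced by the requirement that $Z$ have entropy at least $k$ conditionally on the event $\{Z=\hat Z\}$. Indeed, under that conditional law, $H(W)\ge k$ and $\bar\ell\ge I_0=H(W)-H(\Pi)$. So (5) and (10) give
$$
(1-h)k\le ck+\alpha'\gamma k+n\,\omega_{\alpha,r}(h).
$$

Suppose instead that $Z$ has min-entropy $k$ under the true channel only, and that $\gamma<1$. Its entropy given agreement is then at least $(1-\gamma)k$, and so
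$$
c\ge\sup_{\alpha>1}\big[(1-\gamma)(1-\eta_{\alpha,r}(\infty))-\alpha'\gamma\big]_+ .
$$
We do not claim that this last bound is tight. For $r=1$ the distinction disappears, because the law of $Z$ does not depend on the channel.

### C. Matching protocols

We first turn a single chain into a protocol. The construction uses superposition codebooks and binning, as in [7], [8]. We add a random thinning of candidate codewords, which bounds the contribution of each key to the success probability. Keys that violate (U) can then be discarded at negligible cost.

**Lemma V.4.** *Fix an $r$-chain $Q$, $\varphi\in[0,1]$ and $\epsilon>0$. For all large $n$, there is an $r$-round protocol on $n$ samples that*

- *satisfies (U) with $k=n(\mathsf R-\epsilon)$,*
- *has at most $2^{n(\varphi\mathsf C+\epsilon)}$ transcripts, and*
- *succeeds with probability at least $2^{-n(\mathsf G+(1-\varphi)\mathsf C+\epsilon)}$.*

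*Proof.* If $k\le0$, a constant key suffices, so assume $k>0$. Choose $n$-types $Q_n\to Q$ with $Q_n\ll Q$. Call a tuple of sequences *typical* if its joint type is the corresponding marginal of $Q_n$. We use the standard estimates for type classes [14, Ch. 2].

Set $\delta=\epsilon/(4r)$ and
$$
k_j=\max\{s_j,\ell_j\},\quad c_j=\varphi(k_j-\ell_j),\quad
a_j=2^{-n(k_j-s_j+\delta)},\quad b_j=2^{-n(k_j-c_j-\ell_j+\delta)}.
$$
Note that $a_j,b_j<1$ and $\sum_jc_j=\varphi\mathsf C$.

*Codebook.* The index set $\mathcal I_j$ consists of $\lceil2^{nc_j}\rceil$ bins with $\lceil2^{n(k_j-c_j)}\rceil$ indices each. For $j=1,\dots,r$ and each $i^j\in\mathcal I_1\times\dots\times\mathcal I_j$, draw $u_j(i^j)$ uniformly among the sequences that make $(u_1(i^1),\dots,u_j(i^j))$ typical. The draws at level $j$ are independent given the earlier levels.

*Protocol.* Each party builds its own tuple of indices. In round $j$, an index is a *candidate* for a party if appending it to that party's tuple gives codewords that are jointly typical with that party's observation.

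The speaker retains each candidate independently with probability $a_j$. If exactly one remains, the speaker appends it and announces its bin. The listener retains each of its own candidates in that bin independently with probability $b_j$, and appends the survivor if it is unique. A party without a unique survivor gives up, and from then on announces the first bin whenever it must speak. The number of transcripts is at most $2^{n\varphi\mathsf C+r}$.

*Agreement.* Let $E_z$ be the event that both parties finish with the tuple $z$ and that its codewords are jointly typical with $(X^n,Y^n)$. Put
$$
N=\prod_j|\mathcal I_j|,\qquad w=2^{-n\mathsf D}\prod_ja_jb_j .
$$
The typicality condition in $E_z$ has probability at most $2^{-n\mathsf D+o(n)}$, and both parties must retain $z_j$ in every round. Thus, for every codebook and every $z$,
$$
\Pr[E_z]\le w\,2^{o(n)}.\tag{11}
$$

For a lower bound, fix a typical pair $(x^n,y^n)$. Suppose that after $j-1$ rounds the two tuples agree and their codewords are jointly typical with this pair. Each next codeword is typical with both observations with probability $2^{-nI(U_j;XY|U^{j-1})+o(n)}$. It is a candidate for the speaker with probability $2^{-ns_j+o(n)}$, and for the listener with probability $2^{-n\ell_j+o(n)}$.

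Condition on a given index being typical with both observations and retained by both parties. The expected number of other indices retained by the speaker, or by the listener in the same bin, is at most $2^{-n\delta+o(n)}$. So with probability at least $1/2$ there is none. The resulting events are disjoint for different indices. Hence round $j$ preserves agreement and typicality with probability at least
$$
|\mathcal I_j|\,a_jb_j\,2^{-nI(U_j;XY|U^{j-1})-o(n)} .
$$
The pair $(X^n,Y^n)$ is typical with probability $2^{-nD(Q_{XY}\|P)+o(n)}$. Multiplying these estimates, we can fix a codebook for which
$$
\sum_z\Pr[E_z]\ge Nw\,2^{-o(n)}.\tag{12}
$$

*Enforcing (U).* Let $\mathcal V$ be the set of conditional types of $y^n$ given $x^n$, completed in a fixed way on letters absent from $x^n$. Its size is polynomial in $n$. Let $m(z)$ be the sum over $V\in\mathcal V$ of the probability that Alice finishes with $z$ when the source is $(\mu\otimes V)^{\otimes n}$.

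The conditional type of $(x^n,y^n)$ maximizes $K'^{\otimes n}(y^n|x^n)$ over all channels $K'$. So $m(z)$ bounds the probability of $z$ under every $K'$. Alice finishes only if $X^n$ is typical, so $\sum_zm(z)\le2^{-n\mathsf B+o(n)}$. The number of tuples with $m(z)>2^{-k}$ is therefore at most
$$
2^{k-n\mathsf B+o(n)}\le N\,2^{-n\epsilon+o(n)}.
$$
If Alice obtains one of these tuples or gives up, she outputs a fresh uniform string of $\lceil k\rceil$ bits, labelled so as to differ from every tuple. Otherwise she outputs her tuple. Then (U) holds. Bob outputs his tuple if he has one, and his decoder can be made deterministic as noted in §V-A.

By (11) and (12), the discarded tuples account for a vanishing fraction of $\sum_z\Pr[E_z]$. The success probability is thus at least $Nw\,2^{-o(n)}$, and
$$
-\frac1n\log(Nw)\le\mathsf D-\sum_js_j+\sum_j(k_j-c_j-\ell_j)+2r\delta
=\mathsf G+(1-\varphi)\mathsf C+\frac\epsilon2 .\qquad∎
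$$

**Theorem V.5.** *Let $\gamma>0$, $1\le r\le\infty$, $t\in(0,\infty]$ and $c>C_r(\gamma,t)$. For all large $k$, there is an $r$-round $(k,c,\gamma)$-protocol with private coins that uses $n\le tk$ samples.*

Together with Theorem V.2(a), this shows that (1) is the optimal communication fraction.

*Proof.* Let $\mathcal S$ be the convex set of all finite sums
$$
(R,C,G)=\sum_it_i(\mathsf R_i,\mathsf C_i,\mathsf G_i)+u(1,1,0),
$$
where the triples come from $r$-chains, $t_i>0$, $\sum_it_i\le t$ and $u\ge0$. We claim that some point of $\mathcal S$ satisfies
$$
R>1,\qquad G<\gamma,\qquad G+C<\gamma+c.\tag{13}
$$

Suppose not. By the separating hyperplane theorem, there are $\theta,b_0,b\ge0$, not all zero, such that
$$
\theta(1-R)+(b_0+b)(G-\gamma)+b(C-c)\ge0\quad\text{on }\mathcal S .
$$
Letting $u\to\infty$ gives $\theta\le b$. So $b_0+b>0$, and we normalize this sum to 1. Evaluating at the origin gives $\theta\ge\gamma+bc>0$, and hence $0<b\le1$.

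Put $h=1-\theta/b\in[0,1)$, and take any $\alpha$ with $\alpha'>1/b$. For any chain and any finite $t'\le t$, evaluate the inequality at $t'(\mathsf R,\mathsf C,\mathsf G)$ and divide by $b$. Since $\mathsf G\ge0$, we obtain
$$
1-h-t'(\mathsf L-h\mathsf R-\alpha'\mathsf G)\ge c+\gamma/b .
$$
Thus $1-\eta_{\alpha,r}(t)\ge c+\gamma/b$. Letting $\alpha'\downarrow1/b$ gives $C_r(\gamma,t)\ge c$, a contradiction. This proves the claim.

Take a point satisfying (13). Since $c>0$, there is $\varphi\in[0,1]$ with $\varphi C<c$ and $G+(1-\varphi)C<\gamma$. Run the protocols of Lemma V.4 in parallel on disjoint blocks of $\lfloor t_ik\rfloor$ samples, with independent coins and with their last rounds aligned. In addition, Alice draws $\lceil uk\rceil$ fair bits and sends the first $\lfloor\varphi uk\rfloor$ in the last round. Bob guesses the rest. The key is the concatenation of all these parts.

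The parts are independent under every memoryless channel. So their min-entropies add, while their transcript counts and success probabilities multiply. For small $\epsilon$ and large $k$, the strict inequalities give a $(k,c,\gamma)$-protocol. ∎

**Remark V.6 (Exactly uniform keys).** For $r=1$ and integer $k$, the key can be made uniform on $\{0,1\}^k$. Partition $[0,1)$ into intervals of lengths $\Pr[Z=z]$, and also into $2^k$ equal cells. Alice picks a uniform point in her interval and outputs its cell. Bob outputs the cell with the largest overlap with his interval. Each interval meets at most two cells, so at least half of the success probability is kept. Thus $C_1(\gamma,t)$ is the exact asymptotic answer in the model of [1] when Alice has private coins.

### D. Examples

For the DSBS, we can evaluate (1) when samples are unlimited and bound the gain over [1] when they are not.

**Corollary V.7.** *Consider the DSBS with correlation $\rho\in(0,1)$, and let $\gamma>0$.*

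*(a) For every $1\le r\le\infty$,*
$$
C_r(\gamma,\infty)=C_{\rm HC}(\gamma)=\Big[1-\big(\rho+\sqrt{(1-\rho^2)\gamma}\,\big)^2\Big]_+ .
$$

*(b) If $\gamma<(1-\rho)/(1+\rho)$ and $t<\infty$, there is $\delta>0$ such that $C_1(\gamma,t)\ge C_{\rm BI}(\gamma)+\delta$ for all large $k$.*

The formula in (a) is that of [4]. The new content is that it holds for channel-robust keys that depend on an arbitrarily long conversation.

*Proof.* (a) Put $v=\min\{1,\rho+\sqrt{(1-\rho^2)\gamma}\}$. Theorem IV.2 gives $C_r(\gamma,\infty)\ge C_{\rm HC}(\gamma)$. If $v<1$, choose $\alpha>1$ with $(1-\rho^2)/\alpha'=1-\rho/v$. Then $h_\alpha=\rho v$ and $\alpha'\gamma=v(v-\rho)$, so $C_{\rm HC}(\gamma)\ge1-v^2$. This inequality is trivial if $v=1$.

For the reverse bound, use the alphabet $\{\pm1\}$. Let all auxiliary variables be constant except the last, which is a fair sign $U$, and set
$$
Q(x,y|u)=P(x,y)+\epsilon u(x+vy)/4 .
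$$
Then $Q_{XY}=P$. Given $U$, the $\chi^2$-divergences of $X$, $Y$ and $(X,Y)$ from their unconditional laws are
$$
\epsilon^2,\qquad v^2\epsilon^2,\qquad\Big(1+\frac{(v-\rho)^2}{1-\rho^2}\Big)\epsilon^2 .
$$
As $\epsilon\to0$, a second-order expansion gives $\mathsf L/\mathsf R\to v^2$ and $\mathsf G/\mathsf R\to(v-\rho)^2/(1-\rho^2)\le\gamma$. Hence $\eta_{\alpha,r}(\infty)\ge v^2-\alpha'\gamma$ for every $\alpha$, and $C_r(\gamma,\infty)\le1-v^2$.

(b) Here $v<1$, so the supremum defining $C_{\rm HC}(\gamma)$ is positive and is attained at the order chosen in (a). Proposition IV.3 then gives $C_1(\gamma,t)>C_{\rm HC}(\gamma)$. Neither side depends on $k$, so it suffices to prove
$$
C_{\rm BI}(\gamma)\le C_{\rm HC}(\gamma)+\frac1{\gamma k}\qquad\text{when }\gamma k\rho^2>1.\tag{14}
$$
For $2^{-k}\le q\le p_\gamma$, we have
$$
d_\alpha(p_\gamma\|q)\le[-\alpha'\gamma k-\log q]_++1/\gamma .
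$$
For $\alpha\ge\alpha_0:=1/(1-\gamma)$, this follows by bounding the second term inside the logarithm in (4) by 1. For smaller $\alpha$, it follows because $d_\alpha$ is nondecreasing in $\alpha$ and the bracket vanishes at $\alpha_0$.

Only orders with $q_\alpha(h_\alpha)\ge2^{-k}$ contribute to $C_{\rm BI}$. At $q=q_\alpha(h_\alpha)$, the left side is $kh_\alpha\ge k\rho^2>1/\gamma$, so the bracket is positive. Rearranging gives (14). ∎

**Example V.8 (Binary symmetric source).** Take $\lambda=0.1$, $\gamma=0.01$ and $k=20$. For these values, [1] reports $C_{\rm HC}\approx0.2604$ and $C_{\rm BI}\approx0.2640$. Every 1-chain satisfies
$$
\mathsf L\le\mathsf B+\mathbb E\,D(Q_{Y|XU_1}\|\nu),\qquad
\mathsf G=\mathsf B+\mathbb E\,D(Q_{Y|XU_1}\|K(\cdot|X)).
$$
By (4), $\omega_{\alpha,1}(0)\le d_\alpha(\lambda\|1/2)$. In the simplest case $n=k$, where the model of [1] becomes source coding with side information, the choice $\alpha=1.2$ gives
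$$
C_1(0.01,1)\ge1-d_{1.2}(0.1\|1/2)-0.06\approx0.353 .
$$

**Example V.9 (Rare-event Z-channel).** Let $X\sim\mathrm{Bern}(\zeta)$, $K(1|0)=0$ and $K(1|1)=\zeta$, with $0<\zeta<1/2$. As $\alpha\downarrow1$, the coefficient $h_\alpha$ tends to $\sup_{\tilde\mu\ne\mu}D(\tilde\mu K\|\nu)/D(\tilde\mu\|\mu)$ [2], [16]. The channel is a mixture of the identity, with weight $\zeta$, and a constant channel. By convexity, the supremum is at most $\zeta$. Proposition IV.1 therefore gives
$$
\lim_{\gamma\downarrow0}C_1(\gamma,\infty)\ge1-\zeta .
$$

Now take the 2-chain with $Q_{XY}=P$, $U_2$ constant and $U_1=YB$, where $B\sim\mathrm{Bern}(\delta)$ is independent of $(X,Y)$. Bob speaks first, so $\mathsf G=0$, and
$$
s_1=\delta\zeta^2\log\zeta^{-2}+O(\delta^2),\qquad
\ell_1=\delta\zeta^2\log\zeta^{-1}+O(\delta^2).
$$
Letting $\delta\to0$ gives $\eta_{\alpha,2}(\infty)\ge1/2$, so $C_2(\gamma,\infty)\le1/2$ for every $\gamma>0$.

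For the value $\zeta\approx0.048$ used in [1] and small $\gamma$, one-way protocols thus need more than $0.95k$ bits, while $(1/2+o(1))k$ bits suffice once Bob may speak. The dependence on $r$ in Theorem V.2(a) therefore cannot be removed.

## AI Statement

This paper, including its proofs, was written by an AI system, and it has not been machine-verified. The value $0.353$ in Example V.8 was evaluated from the displayed formula. The two values it is compared with are quoted from [1].
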